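\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sign changes of derivatives of densities]
{Sign changes of the derivatives of densities of second degree polynomials in normal random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the $j$-th derivative of the density of a convex second degree polynomial in any number of normal random variables changes sign at most $j(j+2)$ times, and that this number is attained for every $j$. Without convexity we obtain a bound that depends only on $j$ and the signature. As an application, we give dimension-free bounds for the total variation norms of the derivatives in the convex case.
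\end{abstract}

\maketitle

\noindent
Keywords: distribution of a polynomial, bell-shaped function, total positivity, total variation

\noindent
AMS Subject Classification: 60E05, 60E15, 60J60

\section{Introduction}

Consider a standard normal vector $Z$ in $\mathbb R^n$ and a non-constant polynomial
$$
g(x)=\langle Bx,x\rangle+\langle b,x\rangle+\beta
$$
with self-adjoint $B$. Let $\varrho$ be the density of $g(Z)$. We write $D^j$ for generalized derivatives and $\|\cdot\|_{\rm TV}$ for the total variation norm of a measure.

Suppose that $B$ has two non-zero eigenvalues $s_1,s_2$ of the same sign. Kosov \cite[Theorem 2.1]{Kos} proved that the law of $g(Z)$ is then Lipschitz in total variation under polynomial perturbations of $g$ of bounded degree. For constant perturbations his theorem gives
\begin{equation}\label{kos}
\|D\varrho\|_{\rm TV}\le \frac{80}{\sqrt{s_1s_2}}.
\end{equation}
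He observed that no such bound holds for $x_1^2-x_2^2$, whose density is unbounded. He also asked whether, for norms of Gaussian vectors, his constant can be replaced by the smaller one that G\"otze, Naumov, Spokoiny and Ulyanov \cite{GNSU} had found for the Kolmogorov distance. Both remarks compare the supremum of a function with its variation, and the ratio of the two is controlled by the number of oscillations. This leads to the following question: \emph{how many times can the $j$-th derivative of $\varrho$ change sign?}

Since $\varrho$ may be singular at one point, we count sign changes after smoothing, as in \cite{Kw}. Let $S(u)$ be the number of sign changes of $u$, and let $\varphi_\delta$ be the $\mathcal N(0,\delta^2)$ density. For a random variable $\xi$ with law $\mu$ put
$$
N_j(\xi)=N_j(\mu):=\sup_{\delta>0}S\bigl((\mu*\varphi_\delta)^{(j)}\bigr).
$$
This number dominates the number of sign changes of the $j$-th derivative of the density on any open set where that derivative is continuous. The two numbers coincide if the density has $j$ bounded continuous derivatives on $\mathbb R$. By Rolle's theorem, $N_{j+1}\ge N_j+1$ and $N_j\ge j$.

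Laws with $N_j=j$ for all $j$ are called weakly bell-shaped. They were characterized by Kwa\'snicki and Simon \cite{KS}. Kwa\'snicki \cite{Kw} showed that they include the extended generalized gamma convolutions, which answers the question when $b=0$. A linear term destroys this property: $(Z_1+a)^2$ is bimodal for large $a$. The modes of the noncentral $\chi^2$ density were described by Yu \cite{Yu}. Gaunt and Ouimet \cite{GO} studied log-convexity and log-concavity for sums and differences of two noncentral gamma variables. We know of no earlier dimension-free bound for the higher derivatives when $B$ and $b$ are general.

We show (see Theorem \ref{T1}) that for convex $g$, in every dimension,
\begin{equation}\label{main}
N_j\bigl(g(Z)\bigr)\le j(j+2),
\end{equation}
and that equality is attained in dimension $2j-1$. For instance, the density of the squared norm of a shifted Gaussian vector has at most eight inflection points. The theorem also gives the exact maximum of $N_j$ when one prescribes the multiplicities of the eigenvalues and the eigenspaces in which $b$ has a component.

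If $B$ has $p$ positive and $q$ negative eigenvalues, \eqref{main} can fail (see Remark \ref{rem}). In this case we prove (see Theorem \ref{T2}) that
$$
N_j\bigl(g(Z)\bigr)\le (j+p+q+3)\binom{p+q+2}{p+1}.
$$
We do not claim that this second bound is sharp.

Estimate \eqref{main} implies that $\|D^j\varrho\|_{\rm TV}$ and $\|D^{j-1}\varrho\|_\infty$ are equivalent for convex $g$, uniformly in the dimension (see Corollary \ref{C1}). Let $X$ be a centered normal vector whose covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\ldots$ with $\lambda_{2j}>0$, and let $\Lambda_k^2=\sum_{i\ge k}\lambda_i^2$. For the density of $|X-a|^2$ we obtain (see Corollary \ref{C2})
$$
\|D^j\varrho\|_{\rm TV}\le\frac{C(j)}{\sqrt{\Lambda_1\cdots\Lambda_{2j}}},
$$
which has the right order when $a=0$. For $j=1$ this is \eqref{kos} with the constant from \cite{GNSU}.

The proof builds the law of $g(Z)$ from the largest eigenvalue downwards, by alternating translations with squared Bessel semigroups of growing dimension. We use classical properties of these semigroups, in particular total positivity (see \cite{KM}, \cite{Kar}) and additivity (see \cite{SW}). As in Sturm's theory of parabolic equations, new sign changes can arise only at the boundary of the half-line. We count them exactly and show that they stop arising once the dimension reaches $2j$.

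\section{Proof of the main result}

Let $B\ge0$, and let $\theta_1>\ldots>\theta_r$ be its distinct positive eigenvalues, with eigenspaces $E_1,\ldots,E_r$. Set
$$
n_k=\dim E_1+\ldots+\dim E_k,\qquad J=\{k\colon b\not\perp E_k\}.
$$

\begin{theorem}\label{T1}
For every convex second degree polynomial $g$ and every $j\in\mathbb N$,
\begin{equation}\label{exact}
N_j\bigl(g(Z)\bigr)\le j+2\sum_{k\in J,\ n_k<2j}\Bigl\lceil\frac{2j-n_k}{4}\Bigr\rceil\le j(j+2).
\end{equation}
For any $j$, any $0<n_1<\ldots<n_r$ and any $J\subset\{1,\ldots,r\}$, the first inequality is an equality for some convex polynomial on $\mathbb R^{n_r}$ with these data. In particular, the value $j(j+2)$ is attained on $\mathbb R^{2j-1}$.
\end{theorem}

We begin with some notation. A function, a sequence or a signed measure $u$ belongs to the class $\mathcal A_N$ if its domain splits into consecutive intervals $\Delta_0,\ldots,\Delta_N$, possibly empty or degenerate, with $(-1)^iu\ge0$ on $\Delta_i$. Thus $S(u)$ is the least $N$ for which $u$ or $-u$ lies in $\mathcal A_N$, and $u\in\mathcal A_N$ implies $\pm u\in\mathcal A_{N+1}$. The following three facts will be used repeatedly.

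(i) For functions and sequences, $\mathcal A_N$ is closed under pointwise limits. Indeed, $u\notin\mathcal A_N$ exactly when $(-1)^iu(x_i)<0$ at some points $x_0<\ldots<x_N$. Consequently, $N_j$ is lower semicontinuous under weak convergence.

(ii) The kernels $e^{xy}$ ($x,y\in\mathbb R$) and $y^l$ ($y\ge0$, $l=0,1,\ldots$) are totally positive. Hence the absolutely convergent transforms with these kernels, in either variable, map $\mathcal A_N$ into $\mathcal A_N$ (see \cite[Chapter 5, \S3]{Kar}; for power series this is Descartes' rule). Positive factors depending on one variable do not affect this, so the same holds for convolution with $\varphi_\delta$.

(iii) If $N_j(\mu)\le N$, then $(\mu*\varphi_\delta)^{(j)}\in\mathcal A_N$. The first sign is positive because $j$ integrations from $-\infty$ give a positive function.

From now on $j$ is fixed, and we write
$$
\langle D^j\mu,\psi\rangle=(-1)^j\int\psi^{(j)}\,d\mu,\qquad
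\widehat\mu(z)=\int e^{-zy}\mu(dy),\qquad
h(\alpha)=\max\{j-\lfloor\alpha\rfloor,0\}.
$$
Absolutely continuous measures are identified with their densities. Let $\pi_l(y)=e^{-y}y^l/l!$ and $\gamma_\alpha(x)=e^{-x}x^{\alpha-1}/\Gamma(\alpha)$, where $1/\Gamma$ vanishes at the poles of $\Gamma$. For $\alpha\in\mathbb R$, $t,x>0$ and $y\ge0$ put
$$
k_t^\alpha(y,x)=\frac1t\sum_{l\ge0}\pi_l(y/t)\,\gamma_{l+\alpha}(x/t),
\qquad
T_t^\alpha\mu(x)=\int_{[0,\infty)} k_t^\alpha(y,x)\,\mu(dy).
$$
For $\alpha>0$ termwise integration gives
\begin{equation}\label{laplace}
\widehat{T_t^\alpha\mu}(z)=(1+tz)^{-\alpha}\,\widehat\mu\Bigl(\frac z{1+tz}\Bigr).
\end{equation}
So $T_t^\alpha$ is a Markov semigroup, namely that of the squared Bessel process of dimension $2\alpha$ at time $t/2$. By (ii), applied twice, it preserves $\mathcal A_N$.

Since $\pi_l'=\pi_{l-1}-\pi_l$ (with $\pi_{-1}=0$) and $\gamma_\alpha'=\gamma_{\alpha-1}-\gamma_\alpha$, we have $\partial_xk_t^\alpha=-\partial_yk_t^{\alpha-1}$. Therefore, for $x>0$,
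\begin{equation}\label{deriv}
(T_t^\alpha\mu)^{(j)}(x)=\langle D^j\mu,k_t^{\alpha-j}(\cdot,x)\rangle
=\frac1t\sum_{l\ge0}\langle D^j\mu,\pi_l(\cdot/t)\rangle\,\gamma_{l+\alpha-j}(x/t).
\end{equation}

We say that a density $\varrho$ has \emph{type} $\alpha>0$ if $\varrho=T_t^\alpha\mu$ for some $t>0$ and some probability measure $\mu$ on $[0,\infty)$. In this case $\varrho(x)=x^{\alpha-1}H(x)$ for $x>0$, where $H$ is entire and $H(0)>0$. By \eqref{deriv} and the bound $\gamma_a\le1$ for $a\ge1$, every derivative of $\varrho$ is bounded on each ray $[c,\infty)$, $c>0$, uniformly in $\mu$. In particular, $H(x)\le C(1+x)$ for $x\ge0$. For non-integer $\alpha$ we set
$$
V(\varrho)=h(\alpha)+S\bigl(\varrho^{(j)}|_{(0,\infty)}\bigr).
$$
The first lemma shows that the term $h(\alpha)$ accounts for the sign changes hidden at the origin.

\begin{lemma}\label{L1}
Let $\alpha>0$ be non-integer. Let $\varrho$ be a density that is smooth outside the origin, with $|\varrho^{(i)}(x)|\le C_i|x|^{\alpha-1-i}$ for $0<|x|\le1$ and $|\varrho^{(i)}(x)|\le C_i$ for $|x|\ge1$, $i\ge0$. Then there are measures $\omega_\varepsilon$, each equal to $\varrho^{(j)}I_{\{\varepsilon\le|x|\le1/\varepsilon\}}\,dx$ plus at most $h(\alpha)$ atoms in $[0,\varepsilon)$, such that
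$$
\lim_{\varepsilon\to0}\int\psi\,d\omega_\varepsilon=\langle D^j\varrho,\psi\rangle
$$
for every Schwartz function $\psi$. In particular, $N_j(\varrho)\le V(\varrho)$ if $\varrho$ has type $\alpha$.
\end{lemma}

\begin{proof}
Write $h=h(\alpha)$. Integration by parts shows that $\langle D^j\varrho,\psi\rangle-\int_{|x|\ge\varepsilon}\varrho^{(j)}\psi\,dx$ equals
$$
R_\varepsilon(\psi):=(-1)^j\int_{-\varepsilon}^{\varepsilon}\varrho\,\psi^{(j)}dx
+\sum_{i=0}^{j-1}(-1)^i\bigl[\varrho^{(j-1-i)}\psi^{(i)}\bigr]_{-\varepsilon}^{\varepsilon}.
$$
This functional is defined for all smooth $\psi$ and satisfies
$$
|R_\varepsilon(\psi)|\le C\varepsilon^{\alpha-j}\sum_{i=0}^j\varepsilon^i\max_{[-\varepsilon,\varepsilon]}|\psi^{(i)}|.
$$
Let $L\psi$ be the polynomial of degree less than $h$ that interpolates $\psi$ at $h$ distinct points of $[0,\varepsilon)$, with $L\psi=0$ if $h=0$. By Rolle's theorem, $\varepsilon^i(\psi-L\psi)^{(i)}=O(\varepsilon^h)$ on $[-\varepsilon,\varepsilon]$ for all $i\le j$. Hence $R_\varepsilon(\psi-L\psi)=O(\varepsilon^{\alpha-j+h})$, and the exponent is positive. The functional $\psi\mapsto R_\varepsilon(L\psi)$ is a measure concentrated at the interpolation points, and it provides the required atoms.

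If $\varrho$ has type $\alpha$, then $S(\omega_\varepsilon)\le V(\varrho)$. The last claim follows from (i) and (ii) with $\psi=\varphi_\delta(x-\cdot)$.
\end{proof}

Next we treat a step of the construction in which the dimension grows and there is no translation.

\begin{lemma}\label{L2}
Let $0<\alpha_0\le\alpha$ be non-integers, and let $\varrho$ have type $\alpha_0$. Then $V(T_t^\alpha\varrho)\le V(\varrho)$ for all $t>0$.
\end{lemma}

\begin{proof}
We may assume that $V(\varrho)<\infty$. Put $h=h(\alpha)\le h(\alpha_0)$ and $w_l=\langle D^j\varrho,\pi_l(\cdot/t)\rangle$. On $[0,\infty)$ the function $\pi_l(\cdot/t)$ agrees with a Schwartz function, so $S((w_l))\le V(\varrho)$ by Lemma \ref{L1}, (i) and (ii).

Write $\varrho(y)=y^{\alpha_0-1}H(y)$. By dominated convergence,
$$
\lim_{t\to0}t^{j-\alpha_0}w_l=H(0)\,(-1)^j\int_0^\infty\pi_l^{(j)}(y)\,y^{\alpha_0-1}dy.
$$
Since $\sum_l\pi_l(y)z^l=e^{-(1-z)y}$, this limit is the coefficient of $z^l$ in $H(0)\Gamma(\alpha_0)(1-z)^{j-\alpha_0}$. Thus, for all small $t$, the number $w_l$ has sign $(-1)^l$ for $0\le l\le h$.

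The sign of $\Gamma(l+\alpha-j)$ is $(-1)^{h-l}$ for $l\le h$ and is positive for $l\ge h$. So division by $\Gamma(l+\alpha-j)$ removes exactly $h$ sign changes from $(w_l)$. By \eqref{deriv} and Descartes' rule, $(T_t^\alpha\varrho)^{(j)}$ has at most $V(\varrho)-h$ sign changes on $(0,\infty)$. This proves the lemma for small $t$.

Let $(0,t_*)$ be the largest open interval of this form on which the claim holds. If $t_*<\infty$, the claim holds at $t_*$ by (i). Applying the small time result to $T_{t_*}^\alpha\varrho$, which has type $\alpha$, we extend it beyond $t_*$. Hence $t_*=\infty$.
\end{proof}

After a translation, a direct use of Descartes' rule loses too much. We will instead split the kernel into a totally positive part and a source of constant sign at the origin. The following lemma handles such a source.

\begin{lemma}\label{L3}
Let $\kappa,t>0$, let $u\in\mathcal A_N$ be a bounded continuous function on $(0,\infty)$, and let $m\ge0$ be continuous on $(0,t)$. Then the function
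$$
v(x)=\int_0^\infty k_t^\kappa(x,y)u(y)\,dy+\int_0^tm(\tau)e^{-x/\tau}d\tau,\qquad x>0,
$$
belongs to $\mathcal A_N$, provided that it is finite.
\end{lemma}

\begin{proof}
We have $x^{\kappa-1}k_t^\kappa(x,y)=y^{\kappa-1}k_t^\kappa(y,x)$, and $x^{\kappa-1}e^{-x/\tau}$ is a positive multiple of $T_\tau^\kappa\delta_0$. By (i), we may truncate both integrals and replace the second by a Riemann sum. It is then enough to consider
$$
T_t^\kappa\omega+\sum_{i=1}^Lm_iT_{\tau_i}^\kappa\delta_0,\qquad t>\tau_1>\ldots>\tau_L>0,\quad m_i\ge0,
$$
where $\omega=y^{\kappa-1}u(y)I_{(0,R)}\,dy\in\mathcal A_N$. This function is obtained from $\omega$ by applying $T^\kappa_{t-\tau_1}$, adding $m_1\delta_0$, applying $T^\kappa_{\tau_1-\tau_2}$, and so on, ending with $T^\kappa_{\tau_L}$. The semigroup preserves $\mathcal A_N$. So does the addition of a positive atom at the origin, because the origin can be included in $\Delta_0$.
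\end{proof}

\begin{lemma}\label{L4}
Let $\mu$ be a probability measure on $[c,\infty)$ with $c>0$, and let $\alpha,t>0$.

{\rm(a)} If $\nu:=j+1-\alpha>0$, there is a continuous function $m\ge0$ on $(0,t)$ such that, for all $x>0$,
\begin{equation}\label{split}
(T_t^\alpha\mu)^{(j)}(x)=\langle D^j\mu,k_t^{1+\nu}(x,\cdot)\rangle+\sin(\pi\nu)\int_0^tm(\tau)e^{-x/\tau}d\tau.
\end{equation}

{\rm(b)} If $\alpha$ is non-integer, then $V(T_t^\alpha\mu)\le N_j(\mu)+2\lceil h(\alpha)/2\rceil$.
\end{lemma}

\begin{proof}
(a) We claim that, for $x,y>0$,
\begin{equation}\label{bessel}
k_t^{1-\nu}(y,x)=k_t^{1+\nu}(x,y)+\frac{\sin\pi\nu}{\pi}\int_0^t\frac{(t-\tau)^{\nu-1}}{\tau^{\nu+1}}\,e^{-x/\tau-y/(t-\tau)}d\tau.
\end{equation}
By scaling, we may take $t=1$. Put $A=e^{-x-y}(y/x)^{\nu/2}$. In terms of the modified Bessel functions, the two kernels equal $AI_{-\nu}(2\sqrt{xy})$ and $AI_\nu(2\sqrt{xy})$. The substitution $z=(1-\tau)/\tau$ turns the integral into
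$$
e^{-x-y}\int_0^\infty z^{\nu-1}e^{-xz-y/z}dz=2AK_\nu(2\sqrt{xy}).
$$
So \eqref{bessel} is the classical identity $I_{-\nu}-I_\nu=\frac2\pi\sin(\pi\nu)K_\nu$. Since $\alpha-j=1-\nu$, inserting \eqref{bessel} into \eqref{deriv} gives \eqref{split} with
$$
m(\tau)=\pi^{-1}(t-\tau)^{\nu-1-j}\tau^{-\nu-1}\,\widehat\mu\bigl(1/(t-\tau)\bigr).
$$
All integrals converge absolutely, since $\widehat\mu(z)\le e^{-cz}$.

(b) Let $N=N_j(\mu)<\infty$ and $u_\delta=(\mu*\varphi_\delta)^{(j)}$, so that $u_\delta\in\mathcal A_N$ by (iii). Suppose that $\Psi\in L^1(0,\infty)$, extended by zero, has bounded derivatives of all orders on $[c/2,\infty)$. Then $(\Psi*\varphi_\delta)^{(j)}\to\Psi^{(j)}$ uniformly on $[c,\infty)$, whence
\begin{equation}\label{limit}
\langle D^j\mu,\Psi\rangle=\lim_{\delta\to0}\int_0^\infty u_\delta\Psi\,dy.
\end{equation}

If $\alpha>j$, then $h(\alpha)=0$. By \eqref{deriv} and \eqref{limit}, $(T_t^\alpha\mu)^{(j)}$ is the pointwise limit of the functions $T_t^{\alpha-j}(u_\delta I_{(0,\infty)})\in\mathcal A_N$, and the claim follows.

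If $\alpha<j$, then $h<\nu<h+1$ for $h=h(\alpha)$, so $\sin\pi\nu$ has sign $(-1)^h$. Put $N'=N$ for even $h$ and $N'=N+1$ for odd $h$. Then $(-1)^hu_\delta\in\mathcal A_{N'}$. By \eqref{split}, \eqref{limit}, Lemma \ref{L3} and (i), we get $(-1)^h(T_t^\alpha\mu)^{(j)}\in\mathcal A_{N'}$ on $(0,\infty)$. Thus $V(T_t^\alpha\mu)\le h+N'=N+2\lceil h/2\rceil$.
\end{proof}

The last lemma links these semigroups to polynomials. Put
$$
F_{\alpha,c,\tau}(z)=(1+\tau z)^{-\alpha}\exp\Bigl(-\frac{cz}{1+\tau z}\Bigr).
$$
If $W$ is standard normal in $\mathbb R^d$, the Laplace transform of $\theta|W+a|^2$ is $F_{d/2,\,\theta|a|^2,\,2\theta}$.

\begin{lemma}\label{L5}
If $\widehat\mu=\prod_iF_{\alpha_i,c_i,\tau_i}$ with $\tau_i\ge0$ and $\sum_i\alpha_i=\alpha>0$, then $\widehat{T_t^\alpha\mu}=\prod_iF_{\alpha_i,c_i,\tau_i+t}$.
\end{lemma}

\begin{proof}
This follows from \eqref{laplace} and the identity
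$(1+tz)^{-\alpha_i}F_{\alpha_i,c_i,\tau_i}\bigl(\frac z{1+tz}\bigr)=F_{\alpha_i,c_i,\tau_i+t}(z)$.
\end{proof}

{\bf Proof of Theorem \ref{T1}.}
\emph{The upper bound.} Completing the squares, we write $g(Z)$ as the sum of a normal variable, possibly constant, and the independent variable
\begin{equation}\label{xi}
\xi=\sum_{k=1}^r\theta_k|W_k+a_k|^2.
\end{equation}
Here the $W_k$ are independent standard normal vectors in $E_k$, and $a_k\ne0$ exactly for $k\in J$. The definition of $N_j$ gives $N_j(g(Z))\le N_j(\xi)$. If $r=0$, then $N_j(\xi)=j$, so let $r\ge1$.

Put $c_k=\theta_k|a_k|^2$ and $t_k=2(\theta_k-\theta_{k+1})$, where $\theta_{r+1}=0$. For $0\le\varepsilon<1/2$ define
\begin{equation}\label{chain}
\mu_k=T_{t_k}^{\varepsilon+n_k/2}(\mu_{k-1}*\delta_{c_k}),\qquad k=1,\ldots,r,
\end{equation}
with $\mu_0=\gamma_\varepsilon=T_1^\varepsilon\delta_0$ for $\varepsilon>0$ and $\mu_0=\delta_0$ for $\varepsilon=0$. Translation by $c_k$ multiplies the Laplace transform by $e^{-c_kz}=F_{(\dim E_k)/2,\,c_k,\,0}(z)$. Hence, by Lemma \ref{L5},
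$$
\widehat\mu_r=F_{\varepsilon,\,0,\,1+2\theta_1}\prod_{k=1}^rF_{(\dim E_k)/2,\,c_k,\,2\theta_k}.
$$
For $\varepsilon=0$ this is the Laplace transform of $\xi$, so the density of $\xi$ has type $n_r/2$. Moreover, $\mu_r$ converges weakly to the law of $\xi$ as $\varepsilon\to0$.

Now let $\varepsilon>0$, so that all the types $\varepsilon+n_k/2$ are non-integer. The function $\gamma_\varepsilon$ is completely monotone, whence $V(\mu_0)=j$. Write $h_k=h(n_k/2)=h(\varepsilon+n_k/2)$. For $k\notin J$, Lemma \ref{L2} gives $V(\mu_k)\le V(\mu_{k-1})$. For $k\in J$, Lemmas \ref{L4} and \ref{L1} give
$$
V(\mu_k)\le N_j(\mu_{k-1})+2\lceil h_k/2\rceil\le V(\mu_{k-1})+2\lceil h_k/2\rceil.
$$
Using Lemma \ref{L1} once more and letting $\varepsilon\to0$, we obtain
$$
N_j(\xi)\le j+2\sum_{k\in J}\lceil h_k/2\rceil.
$$
Here $h_k=0$ if $n_k\ge2j$, and $\lceil h_k/2\rceil=\lceil(2j-n_k)/4\rceil$ otherwise. This is the first inequality in \eqref{exact}. The second holds because the $n_k$ are distinct and
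\begin{equation}\label{sum}
2\sum_{i=1}^{2j-1}\lceil i/4\rceil=j(j+1).
\end{equation}
The last identity follows by induction from $\lceil 2j/4\rceil+\lceil(2j+1)/4\rceil=j+1$.

\emph{Sharpness.} We choose $\theta_k$ and $a_k$ successively. Let $\xi_k$ be the sum of the first $k$ terms in \eqref{xi}, so that $N_j(\xi_0)=j$. Suppose that $\xi_{k-1}$ has been chosen, and put $N=N_j(\xi_{k-1})<\infty$. If $k\notin J$, take $a_k=0$. Then $N_j(\xi_k)\ge N$ for all small $\theta_k$, by lower semicontinuity.

Let $k\in J$. Fix $\delta$ for which the $j$-th derivative of the density of $\xi_{k-1}+\delta\zeta$ has $N$ sign changes, where $\zeta$ is an independent standard normal variable. By (iii), there are non-negative $\psi_0,\ldots,\psi_N\in C_0^\infty(\mathbb R)$, with disjoint supports ordered from left to right, such that
\begin{equation}\label{test}
(-1)^{i+j}\,\mathbb E\psi_i^{(j)}(U)>0,\qquad i=0,\ldots,N,
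\end{equation}
for $U=\xi_{k-1}+\delta\zeta$. Take $|a_k|=\delta/(2\theta_k)$. As $\theta_k\to0$, we have $c_k\to\infty$, and $\xi_k-c_k$ converges in law to $\xi_{k-1}+\delta\zeta$. Fix $\theta_k$, smaller than the previous eigenvalues, such that \eqref{test} holds for $U=\xi_k-c_k$ and all the sets $c_k+\operatorname{supp}\psi_i$ lie in $(1,\infty)$.

Let $\varrho$ be the density of $\xi_k$ and let $v_\eta=(\varrho*\varphi_\eta)^{(j)}$. For all small $\eta$, \eqref{test} also holds for $U=\xi_k-c_k+\eta\zeta$. Hence $v_\eta$ has the signs $+,-,+,\ldots$ at $N+1$ increasing points of $(1,\infty)$. If $h_k=0$, this is all that we need.

If $h_k\ge1$, put $\alpha=n_k/2$ and write $\varrho(y)=y^{\alpha-1}H(y)$. As $\eta\to0$,
$$
\eta^{j+1-\alpha}v_\eta(\eta x)=\int_0^\infty y^{\alpha-1}H(\eta y)\varphi_1^{(j)}(x-y)\,dy\to H(0)\,G^{(j)}(x),
$$
where $G=(y^{\alpha-1}I_{\{y>0\}})*\varphi_1$. The function $G^{(\lfloor\alpha\rfloor)}$ is a positive multiple of $\varphi_1$ or of $(y^{-1/2}I_{\{y>0\}})*\varphi_1$. It is positive and vanishes at $\pm\infty$ with all its derivatives. Applying the mean value theorem $h_k=j-\lfloor\alpha\rfloor$ times, we find $h_k+1$ increasing points at which $G^{(j)}$ has the signs $+,-,+,\ldots$. For small $\eta$, the function $v_\eta$ therefore has these signs at $h_k+1$ increasing points of $(-1,1)$.

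The two groups of points give $N+h_k$ sign changes, and there is one more between the groups when $h_k$ is odd. So $N_j(\xi_k)\ge N+2\lceil h_k/2\rceil$. After $r$ steps we reach equality in the first inequality of \eqref{exact}. For $r=2j-1$, $n_k=k$ and $J=\{1,\ldots,r\}$, identity \eqref{sum} gives the value $j(j+2)$. \qed

\begin{remark}\label{rem}{\rm
By lower semicontinuity, \eqref{main} extends to $|X-a|^2$ for a Gaussian element $X$ of a separable Hilbert space.

Convexity cannot be dropped. Take $j=1$ and $\xi_1=\theta_1(W_1+a_1)^2$ with $N_1(\xi_1)=3$. Repeat the argument around \eqref{test} for $U=\xi_1-\theta_2(W_2+a_2)^2+c_2$ with scalar $W_2$. For small $\theta_2$, the derivative of the density of $U$ has the signs $+,-,+,-$ at four points to the left of $c_2$. By Fatou's lemma this density tends to infinity at $c_2$, which adds the signs $+,-$. Hence $N_1(U)\ge5$.
}\end{remark}

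\section{Applications}

Our first application combines Theorem \ref{T1} with the splitting \eqref{split} to treat polynomials that need not be convex.

\begin{theorem}\label{T2}
Let $B$ have $p$ positive and $q$ negative eigenvalues, counting multiplicities. Then, for all $b$, $\beta$ and $j\in\mathbb N$,
$$
N_j\bigl(g(Z)\bigr)\le(j+p+q+3)\binom{p+q+2}{p+1}.
$$
\end{theorem}

\begin{proof}
Let $M(p,q)=M(q,p)$ be the supremum of $N_j(g(Z))$ over all $g$ of signature $(p,q)$. We will show that
\begin{equation}\label{rec}
M(p,q)\le M(p-1,q)+M(p,q-1)+j+3\qquad\text{if }p,q\ge1,\ p+q\le j.
\end{equation}
Theorem \ref{T1} gives $M(p,0)\le j+p(j+1)$. Induction with Pascal's rule then yields
$$
M(p,q)+j+3\le(j+3)\binom{p+q+2}{p+1}\qquad\text{for }p+q\le j.
$$
The theorem follows, since $N_j\le N_{j+p+q}$.

To prove \eqref{rec}, we discard the normal summand and use lower semicontinuity. It is then enough to consider $\xi_+-\xi_-$, where $\xi_\pm$ are independent sums of the form \eqref{xi} with $p$ and $q$ simple eigenvalues and all $a_k\ne0$. Their densities $\varrho_\pm$ have types $p/2$ and $q/2$. By \eqref{chain} with $\varepsilon=0$, we have $\varrho_+=T_t^{p/2}\mu$, where $\mu$ is the law of $\xi_+'+c$, $c>0$, and $\xi_+'$ is a sum \eqref{xi} with $p-1$ eigenvalues.

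For $x>0$ the density of $\xi_+-\xi_-$ is $\varrho(x)=\int\varrho_+(x+z)\varrho_-(z)\,dz$. Formula \eqref{split} with $\nu=j+1-p/2$ gives
$$
\varrho^{(j)}(x)=\langle D^j\mu,\Psi_x\rangle+\sin(\pi\nu)\int_0^tm(\tau)\,\widehat{\varrho_-}(1/\tau)\,e^{-x/\tau}d\tau,
$$
where $\Psi_x=T_t^{1+\nu}(\varrho_-*\delta_x)$. Put $\kappa=1+\nu-q/2>0$. Comparing Laplace transforms by \eqref{laplace}, we get
$$
\Psi_x=k_t^\kappa(x,\cdot)*T_t^{q/2}\varrho_-.
$$
By Lemma \ref{L5}, $T_t^{q/2}\varrho_-$ is the density of a sum $\xi_-'$ of the form \eqref{xi} with $q$ eigenvalues. Hence \eqref{limit} yields
$$
\langle D^j\mu,\Psi_x\rangle=\lim_{\delta\to0}\int_0^\infty k_t^\kappa(x,y)\,\widetilde u_\delta(y)\,dy,
$$
where $\widetilde u_\delta$ is the $j$-th derivative of the density of $\xi_+'+c-\xi_-'+\delta\zeta$, with independent summands. Both $\widetilde u_\delta$ and $-\widetilde u_\delta$ belong to $\mathcal A_{M(p-1,q)+1}$. By Lemma \ref{L3} and (i), $\varrho^{(j)}$ has at most $M(p-1,q)+1$ sign changes on $(0,\infty)$. By symmetry, it has at most $M(p,q-1)+1$ on $(-\infty,0)$.

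Finally, $|\varrho_\pm^{(i)}(y)|\le C_i\max\{1,y^{-1/2-i}\}$ for $y>0$, so Lemma \ref{L1} applies to $\varrho$ with $\alpha=1/2$. Joining the two half-lines through at most $j$ atoms adds at most $j+1$ sign changes. Now (i) and (ii) give \eqref{rec}.
\end{proof}

We return to total variation. Below, a norm is infinite if the generalized derivative is not a finite measure or a bounded function, respectively.

\begin{corollary}\label{C1}
Let $\varrho$ be the density of $g(Z)$ for a non-constant convex second degree polynomial $g$. Then, for every $j\in\mathbb N$,
$$
2\|D^{j-1}\varrho\|_\infty\le\|D^j\varrho\|_{\rm TV}\le2j(j+2)\,\|D^{j-1}\varrho\|_\infty.
$$
\end{corollary}

\begin{proof}
The function $v=(\varrho*\varphi_\delta)^{(j-1)}$ vanishes at $\pm\infty$. By Theorem \ref{T1}, it has at most $j(j+2)+1$ intervals of monotonicity. Therefore $2\|v\|_\infty\le\|v'\|_{L^1}\le2j(j+2)\|v\|_\infty$. It remains to take the supremum over $\delta$.
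\end{proof}

\begin{corollary}\label{C2}
Let $X$ be a centered normal vector in $\mathbb R^n$ whose covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\ldots$ with $\lambda_{2j}>0$. Let $a\in\mathbb R^n$, and let $\varrho$ be the density of $|X-a|^2$. Then
$$
\|D^j\varrho\|_{\rm TV}\le\frac{C(j)}{\sqrt{\Lambda_1\cdots\Lambda_{2j}}},\qquad\Lambda_k^2=\sum_{i\ge k}\lambda_i^2,
$$
where $C(j)$ depends only on $j$. For $a=0$ the reverse inequality holds with a constant $c(j)>0$.
\end{corollary}

\begin{proof}
Put $P_k=\Lambda_1\cdots\Lambda_k$. Suppose first that $\Lambda_{2j+1}<\lambda_{2j}$. Then $\Lambda_i^2\le(2j+1)\lambda_i^2$ for $i\le2j$. Split the first $2j$ principal coordinates into $j$ pairs and apply \eqref{kos} to each of the corresponding convolution factors of $\varrho$. We get
$$
\|D^j\varrho\|_{\rm TV}\le80^j(\lambda_1\cdots\lambda_{2j})^{-1/2}\le C(j)P_{2j}^{-1/2}.
$$

Suppose now that $\Lambda_{2j+1}\ge\lambda_{2j}$, so that $\Lambda_{2j}\le\sqrt2\,\Lambda_{2j+1}$. The characteristic function $\chi$ of $|X-a|^2$ satisfies
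$$
|\chi(t)|\le\prod_i(1+4\lambda_i^2t^2)^{-1/4},
$$
with equality for $a=0$. The $k$-th elementary symmetric function of the numbers $\lambda_i^2$ is at least $P_k^2/k!$, as one sees by choosing $k$ distinct indices one after another. Hence $|\chi(t)|\le(k!)^{1/4}(|t|^kP_k)^{-1/2}$. We use this with $k=2j-1$ for $|t|\le1/\Lambda_{2j}$ and with $k=2j+1$ for the remaining $t$:
$$
\|D^{j-1}\varrho\|_\infty\le\int_{\mathbb R}|t|^{j-1}|\chi(t)|\,dt
\le C(j)\Bigl(\frac1{\sqrt{P_{2j-1}\Lambda_{2j}}}+\sqrt{\frac{\Lambda_{2j}}{P_{2j+1}}}\Bigr)\le\frac{3C(j)}{\sqrt{P_{2j}}}.
$$
Corollary \ref{C1} now gives the upper bound.

For $a=0$ and $t=1/\Lambda_{2j}$ we have $|\chi(t)|^{-4}\le e^4\prod_{i<2j}(5\Lambda_i^2t^2)$. Consequently,
$\|D^j\varrho\|_{\rm TV}\ge t^j|\chi(t)|\ge c(j)P_{2j}^{-1/2}$.
\end{proof}

\end{document}
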